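\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\abs}[1]{|#1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Reusing a sketch in floating-point orthogonalization:\\
failure, stability and acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
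Randomized CholeskyQR, Gram--Schmidt and Arnoldi methods orthonormalize the sketch of a basis and use a subspace embedding to conclude that the basis is well-conditioned. Embedding theorems require a subspace independent of the sketch, but a computed subspace depends on the sketch through its rounding errors. We show that this dependence can destroy the embedding. For a sparse sign sketch with a large number $s$ of rows and at most $s^{1/10}/K$ nonzeros per column, $K\ge4$, and for any sufficiently high precision, we construct a fixed matrix on which randomized Arnoldi with rounding to nearest fails in this way. With probability at least $0.9$, the sketch embeds the exact Krylov space, but shrinks one vector of the computed space and stretches another by the factor $K$. We then prove that dense sketches with enough rows are safe. If an algorithm accesses a Gaussian or Rademacher sketch of $\R^m$ only through $N$ products, computed row by row in $b$-bit words, then $\OO((Nb+\ln m)\ln m)$ rows embed the $\OO(N)$-dimensional subspace that it computes. No assumption is made on conditioning or on the distribution of the rounding errors. For Rademacher sketches, the bound is optimal up to logarithmic factors. We extend the guarantee to two fast multi-sketches, one of which needs only $\OO(N)$ rows if its output is stochastically rounded to a coarser grid. With these sketches, randomized Arnoldi computes, for every input and with high probability, a well-conditioned basis of a Krylov space of a nearby matrix.
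\end{abstract}

\noindent\textbf{Keywords:} matrix sketching, randomized orthogonalization, Arnoldi method, rounding error analysis

\section{Introduction}

\subsection{Developments of randomized orthogonalization}
Randomized CholeskyQR \cite{Balabanov,Higgins} computes the $R$-factor $Y$ of a sketch $\Omega X$, where $X\in\R^{m\times n}$ and $\Omega\in\R^{s\times m}$, and forms $W=XY^{-1}$. Then $\Omega W$ has orthonormal columns, so $W$ is well-conditioned if $\Omega$ nearly preserves lengths in its range. Randomized Gram--Schmidt \cite{BG} and randomized Householder QR \cite{GT} rest on the same principle; see \cite{EKN} for a survey. Sparse sign matrices are a common choice of $\Omega$. For a fixed $n$-dimensional subspace, $\OO(n)$ rows and $\OO(\ln n)$ nonzeros per column suffice \cite{Heidary}. Lower distortion at smaller sparsity is studied in \cite{HRT,Beretta}, and rounding errors in the sketch of a fixed matrix are studied in \cite{JFA}.

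\subsection{RCLUPPr and the reuse of a sketch}
Guan, Zou, Wei, Chen, You and Fan \cite{Guan} analyze RCLUPPr \cite{FGQ}, which factors $PX=LU$ and sketches $L$. They also propose a mixed-precision version and an acceleration by multi-sketching. Their theorems require $\kappa_2(\hat L)\kappa_2(\hat U)\ll\uu^{-1}$, where $\uu$ is the unit roundoff. This keeps the range of the computed $\hat W$ close to a subspace independent of $\Omega$. Their tests of robustness, however, reach condition numbers of $10^{37}$. Beyond $\uu^{-1}$, a computed range can be determined by rounding errors, and those errors depend on $\Omega$. Does the sketch still embed the computed subspace?

A single QR factorization can be checked afterwards. In a Krylov method, each new input is made from the previous output and one sketch serves for the whole run. Algorithm~\ref{alg:arnoldi} is the randomized Arnoldi method of \cite{BG} with a stopping test. There, $Q_j=[q_1,\dots,q_j]$ and $H_j=[h_1,\dots,h_j]$.

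\begin{algorithm}[ht]
\caption{Randomized Arnoldi for $A\in\R^{m\times m}$, $x_1\ne0$ and a tolerance $\tau\le1/4$}
\label{alg:arnoldi}
\begin{algorithmic}[1]
\FOR{$j=1,\dots,n$}
\STATE $x_j=Aq_{j-1}$ if $j>1$,
\STATE $a_j=\Omega x_j$,
\STATE $r_j=\arg\min_r\norm{H_{j-1}r-a_j}$ by Householder QR,
\STATE $w_j=x_j-Q_{j-1}r_j$,
\STATE $a_j'=\Omega w_j$, $\rho_j=\norm{a_j'}$, and stop if $\rho_j\le\tau\norm{a_j}$,
\STATE $q_j=w_j/\rho_j$, $h_j=a_j'/\rho_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In exact arithmetic, $Q_n$ spans the Krylov space $\mathcal K_n(A,x_1)$, which is independent of $\Omega$. Krylov matrices are often numerically singular, so the computed space can be far from it. The analyses that we know of assume the embedding property, deduce it for a fixed and numerically nonsingular input, or certify it afterwards with a second sketch \cite{BG,GT}. Bounds on the size of the rounding errors cannot settle the question, since they allow an error to lie in the kernel of $\Omega$.

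\subsection{Innovative points}
We show that the answer depends on the sketch.
\begin{enumerate}[(1)]
\item Sparse sign sketches can fail under ordinary rounding to nearest, even with many more than $n^2$ rows (Theorem~\ref{thm:fail}). Rounding errors identify colliding columns of the sketch, and later steps amplify these errors into a Krylov vector.
\item A dense sketch with a nearly linear number of rows is safe for every computation that accesses it through row-wise products (Theorem~\ref{thm:dense}). The proof uses only which operands a rounded result depends on and how many bits it has.
\item Two fast multi-sketches are also safe (Theorems~\ref{thm:dense} and~\ref{thm:multi}). The CountSketch--Gaussian product used in \cite{Higgins,Guan} needs a nearly cubic intermediate dimension in place of the usual quadratic one (Proposition~\ref{prop:multi}), and our guarantee for it uses an extra stochastic rounding.
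\item With any of these sketches, Algorithm~\ref{alg:arnoldi} is stable for every input with high probability (Theorem~\ref{thm:arnoldi}). To our knowledge, no a priori guarantee of this kind was known.
\end{enumerate}

An adversary who reads the outputs of a sketch can attack it \cite{HW,Cohen}. In Theorem~\ref{thm:fail}, the input is fixed in advance and the algorithm itself carries out the attack. A Gaussian sketch with \emph{exact} products is known to tolerate adaptive vectors, by rotational invariance \cite{SER}. That argument covers neither rounded products nor Rademacher entries. Our replacement combines the rectangle property of communication protocols \cite{KN} with Tropp's use of Lieb's theorem \cite{Tropp}. Related lower bounds for finding approximate null vectors appear in \cite{DKS}. We also use the counting of transcripts from adaptive data analysis \cite{Dwork}. Theorem~\ref{thm:multi} extends a result of Kapralov, Potluru and Woodruff \cite{KPW} from fixed inputs to adaptive floating-point computations.

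\subsection{Outline and notation}
Section~\ref{sec:lemmas} collects known facts. Section~\ref{sec:results} states and proves the theorems. Section~\ref{sec:disc} gives lower bounds and comparisons, and Section~\ref{sec:conc} concludes.

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. Computed quantities carry a hat. The arithmetic is binary with $p$-bit significands, so $\uu=2^{-p}$, and rounding error bounds assume no overflow or underflow. The letters $C$ and $c$ denote positive absolute constants. All functions are assumed measurable.

\section{Some lemmas}\label{sec:lemmas}

\subsection{Rounding error analysis}
\begin{lemma}[{\cite[Chapter 3 and Theorem 20.3]{Higham}}]\label{lem:local}
In Algorithm~\ref{alg:arnoldi}, with $\theta=\uu\cdot\mathrm{poly}(m,s)<1$,
\begin{align*}
\norm{\hat x_j-A\hat q_{j-1}}&\le\theta\norm{A}\norm{\hat q_{j-1}},\\
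\norm{\hat w_j-(\hat x_j-\hat Q_{j-1}\hat r_j)}&\le\theta(\norm{\hat x_j}+\norm{\hat Q_{j-1}}\norm{\hat r_j}).
\end{align*}
The vector $\hat r_j$ solves exactly a least squares problem whose matrix and right-hand side are within relative distance $\theta$ of $\hat H_{j-1}$ and $\hat a_j$. Norms and divisions have relative errors at most $\theta$.
\end{lemma}

The error in a product with the sketch is measured by
\begin{equation}\label{eq:skerr}
\norm{\fl(\Omega v)-\Omega v}\le\theta\norm{v}\qquad\text{for all floating-point }v.
\end{equation}
For the sketches below, the usual bound for a matrix--vector product gives \eqref{eq:skerr} with $\theta$ equal to $\uu$ times a polynomial in the dimensions. If a factor is Gaussian, this holds with high probability.

\subsection{Matrix sketching}
\begin{definition}
A matrix $\Omega$ is an $\epsilon$-embedding for a subspace $\V$ if
\[
(1-\epsilon)\norm{v}^2\le\norm{\Omega v}^2\le(1+\epsilon)\norm{v}^2\qquad\text{for all }v\in\V.
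\]
\end{definition}

A \emph{Gaussian sketch} with $s$ rows has independent $\mathcal N(0,1/s)$ entries. A \emph{Rademacher sketch} has independent uniform entries $\pm s^{-1/2}$. A \emph{sparse sign sketch}, also called SparseStack, consists of $\zeta$ blocks of $s/\zeta$ rows. In each block, each column has one entry $\pm\zeta^{-1/2}$. All positions and signs are uniform and independent. The case $\zeta=1$ is the CountSketch.

\begin{lemma}[{Second moment; see \cite{NN}}]\label{lem:second}
For a sparse sign sketch and fixed $v,w$, the variable $\ip{\Omega v}{\Omega w}$ has mean $\ip vw$ and variance at most $(\norm v^2\norm w^2+\ip vw^2)/s$. Hence, for a fixed $V$ with $k$ orthonormal columns,
\[
\E\norm{V^\top\Omega^\top\Omega V-I}_F^2\le(k^2+k)/s.
\]
\end{lemma}

\begin{lemma}[{\cite[Theorem II.13]{DS}}]\label{lem:gauss}
Let $Y\in\R^{s\times k}$, $k\le s$, have independent $\mathcal N(0,1/s)$ entries. With probability at least $1-2e^{-x^2/2}$, all its singular values are within $(\sqrt k+x)/\sqrt s$ of $1$. Also $\E\norm Y\le2$, and so $\E\norm Y^2\le5$ by the Gaussian Poincar\'e inequality.
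\end{lemma}

\begin{lemma}[{\cite{RV,KW}, applied to a net}]\label{lem:fast}
For $0<\epsilon<1$ and $x\ge1$, there is a random $\Phi\in\R^{s_1\times m}$ with $s_1\le\min\{m,\,C\epsilon^{-2}(d+x)\ln^4m\}$ that is an $\epsilon$-embedding for any fixed $d$-dimensional subspace with probability at least $1-e^{-x}$. It is the identity, or a scaled set of rows of a Walsh--Hadamard matrix with random column signs. It can be applied in $\OO(m\ln m)$ operations.
\end{lemma}

\begin{lemma}[{\cite[Theorem 6]{Lieb}}]\label{lem:lieb}
For symmetric $S$, the map $X\mapsto\tr\exp(S+\log X)$ is concave on the positive definite matrices.
\end{lemma}

\section{Theoretical results of sketch reuse}\label{sec:results}

\subsection{Settings and the main theorems}
The negative result uses the following implementation.

\begin{assumption}\label{ass:rn}
All operations are rounded to nearest. Each entry of $Aq$ is accumulated from left to right, with or without fused multiply-add. Steps 5 and 7 of Algorithm~\ref{alg:arnoldi} apply the same sequence of operations to every coordinate.
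\end{assumption}

\begin{theorem}[Failure of sparse sketches]\label{thm:fail}
Fix an integer $t\ge1$. Let $s\ge s_0(t)$, let $\zeta$ divide $s$, and let $K\ge4$ satisfy $K\zeta\le s^{1/10}$. There are $m$ and
\[
n\le CK^2\zeta^2\ln s+t
\]
such that, for every sufficiently small $\uu$, there are floating-point data $A\in\R^{m\times m}$ and $x_1$, with $\norm A\le\uu^{-3/t}$, having the following property. Run Algorithm~\ref{alg:arnoldi} under Assumption~\ref{ass:rn} with a sparse sign sketch. With probability at least $0.9$,
\begin{enumerate}[(i)]
\item $\Omega$ is a $\frac1{10}$-embedding for the exact Krylov space $\mathcal K_n(A,x_1)$;
\item the algorithm reaches step $j=n$, and $\hat\rho_j\ge1/2$ for all $j<n$;
\item the computed space $\hat{\mathcal K}_n=\spn(\hat q_1,\dots,\hat q_{n-1},\hat x_n)$ contains unit vectors $v$ and $v'$ with
\[
\norm{\Omega v}\le1/K,\qquad\norm{\Omega v'}\ge K.
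\]
\end{enumerate}
\end{theorem}

Thus every basis $Q$ of $\hat{\mathcal K}_n$ has $\kappa_2(Q)\kappa_2(\Omega Q)\ge K^2$. By (ii), $\hat\rho_j/\norm A\ge\uu^{3/t}/2$, so for large $t$ none of the preceding steps is close to a breakdown at the level of roundoff.

The positive results cover a general class of algorithms.

\begin{definition}\label{def:comp}
An \emph{$(N,d)$-computation} has an input and auxiliary random variables that are independent of $\Omega$. It accesses $\Omega$ only through at most $N$ computed products $\fl(\Omega v)$. Each $v$ is an arbitrary function of the input, the auxiliary variables and the earlier products. Its result is a subspace $\V\subset\R^m$ of dimension at most $d$, which is a function of the same data.
\end{definition}

\begin{assumption}\label{ass:row}
The sketch is $\Omega=G$ or $\Omega=G\Phi$, where $G$ is a Gaussian or Rademacher sketch independent of $\Phi$. Entry $i$ of $\fl(\Omega v)$ is a $b$-bit word determined by row $i$ of $G$, by $v$ and $\Phi$, and by the auxiliary variables.
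\end{assumption}

This allows every order of summation, every rounding mode including stochastic rounding, and mixed precision. It excludes products with $\Omega^\top$ and methods such as Strassen's that combine different rows of $G$.

\begin{theorem}[Stability of dense sketches]\label{thm:dense}
Let $0<\epsilon,\delta<1$, let Assumption~\ref{ass:row} hold, and let
\begin{equation}\label{eq:rows}
s\ge864\,\epsilon^{-2}\Big(d+Nb+\ln\frac{4s}{\delta}\Big)\ln\frac{8m}{\delta}.
\end{equation}
For every $(N,d)$-computation, the following statements hold.
\begin{enumerate}[(a)]
\item The sketch $\Omega=G$ is an $\epsilon$-embedding for $\V$ with probability at least $1-\delta$.
\item Let $\Phi$ be as in Lemma~\ref{lem:fast} with $x=sNb+\ln(1/\delta)$. Then $\Omega=G\Phi$ is a $3\epsilon$-embedding for $\V$ with probability at least $1-2\delta$. A product costs $\OO(m\ln m+\epsilon^{-2}s^2Nb\ln^4m)$ operations.
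\end{enumerate}
\end{theorem}

One extra rounding removes the factors $b$ and $\ln m$ from the number of rows. To \emph{coarsen} the product of $v\ne0$ at level $\theta_1$, choose a power of two $\Delta$, depending only on $v$, with
\[
\frac{\theta_1\norm v}{4\sqrt s}\le\Delta\le\frac{\theta_1\norm v}{\sqrt s}.
\]
Replace each computed entry $y$ by $\Delta\lfloor y/\Delta+\xi\rfloor$, with a fresh $\xi$ uniform in $[0,1)$. This adds an error of at most $\theta_1\norm v$.

\begin{theorem}[Stability of multi-sketching]\label{thm:multi}
Let $\Omega=G\Phi$, where $\Phi\in\R^{s_1\times m}$ is a CountSketch and $G\in\R^{s\times s_1}$ is an independent Gaussian sketch. Let $0<\epsilon,\delta<1$, $k=N+d\le m$ and
\[
s\ge9\epsilon^{-2}\big(\sqrt k+\sqrt{2\ln(2/\delta)}\big)^2,\qquad
s_1\ge36\,\delta^{-2}s(k^2+k).
\]
Suppose that \eqref{eq:skerr} holds with $\theta=\theta_0$, except for a set of sketches of probability $\delta$. If an $(N,d)$-computation receives only products coarsened at a level $\theta_1\ge4Ns\theta_0/\delta$, then $\Omega$ is an $\epsilon$-embedding for $\V$ with probability at least $1-4\delta$. A product costs $\OO(m+ss_1)$ operations.
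\end{theorem}

\begin{theorem}[Rounding error analysis of randomized Arnoldi]\label{thm:arnoldi}
Fix any $A$ and $x_1\ne0$. Run Algorithm~\ref{alg:arnoldi} with a sketch from Theorem~\ref{thm:dense} or~\ref{thm:multi}, chosen with $N=2n$, $d=3n$ and $\epsilon=1/6$. Outside an event of probability $4\delta$, the following holds whenever the bounds of Lemma~\ref{lem:local} and \eqref{eq:skerr}, including any coarsening, hold with $Cn\theta\le\tau\le1/4$. The $k\le n$ computed basis vectors satisfy
\[
\kappa_2(\hat Q_k)\le2,\qquad
(A+\Delta A)\hat Q_{k-1}=\hat Q_k\hat T,\qquad
\norm{\Delta A}\le C\tau\norm A,
\]
where $\hat T$ is the Hessenberg matrix formed from the $\hat r_j$ and $\hat\rho_j$, $2\le j\le k$. If the stopping test is met, the range of $\hat Q_k$ is also invariant under $A+\Delta A$.
\end{theorem}

\subsection{Some lemmas of sketch reuse}
The first lemma is a matrix Chernoff bound for summands that are revealed gradually, in an adaptive order.

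\begin{lemma}[Interleaved matrix martingales]\label{lem:mart}
Let $M_1,\dots,M_s$ be symmetric $d\times d$ martingales for a common filtration with finitely many steps, with $0\preceq M_i\preceq\beta I$ throughout. Suppose that at each step at most one of them changes, and that its index is determined by the past. Suppose that the initial values are deterministic, with $\mu_-I\preceq\sum_iM_i(0)\preceq\mu_+I$. For $0<\alpha\le1/2$ and $x>0$, the final values satisfy
\[
\frac{\mu_--\beta x/\alpha}{1+\alpha}\,I\preceq\sum_iM_i\preceq\frac{\mu_++\beta x/\alpha}{1-\alpha}\,I
\]
with probability at least $1-2de^{-x}$.
\end{lemma}
\begin{proof}
Let $\lambda=\pm\alpha/\beta$ and
\[
\Psi=\tr\exp\Big(\sum_i\log(I+\lambda M_i)\Big).
\]
At each step, only one term of the sum changes. Lemma~\ref{lem:lieb} and Jensen's inequality therefore show that $\Psi$ is a supermartingale. For $0\le z\le\beta$,
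\[
\lambda(1-\lambda\beta)z\le\lambda z-\lambda^2z^2\le\ln(1+\lambda z)\le\lambda z.
\]
The last inequality gives $\Psi(0)\le de^{\lambda\mu_\pm}$. By Markov's inequality, $\Psi\le e^{\lambda\mu_\pm+x}$ at the end, except with probability $de^{-x}$. In that case
\[
\lambda(1-\lambda\beta)\sum_iM_i\preceq\sum_i\log(I+\lambda M_i)\preceq(\lambda\mu_\pm+x)I.
\]
The two signs of $\lambda$ give the two bounds.
\end{proof}

The second lemma prepares the example of Theorem~\ref{thm:fail}. Let $M$ be a power of four in $[225K^2s,900K^2s)$, and put
\[
D=M/s,\qquad k_0=400\zeta^2D,\qquad L=\lceil1600k_0\ln M\rceil,\qquad n=L+t+2.
\]
Name the coordinate vectors of $\R^m$, in this order,
\[
e_0,\dots,e_M;\quad e_0',\dots,e_M';\quad f_1,\dots,f_L;\quad c_1,\dots,c_{t+1};\quad
g_{k,i}\ \ (1\le k\le t,\ 1\le i\le M).
\]
We call $g_{k,1},\dots,g_{k,M}$ \emph{register $k$}. For $y\in\R^M$, let $Jy=\sum_{i=1}^My_i(e_i+e_i')$. Given $Z\in\{\pm1\}^{M\times L}$ with columns $Z_j$, set
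\[
z_j=M^{-1/2}JZ_j\ \ (j\le L),\qquad z_{L+1}=e_0+e_0',\qquad z_{L+1+k}=c_k\ \ (k\le t+1).
\]
Let $F_0$ and $F$ be the Gram matrices of the $n$ vectors $z_j/\norm{z_j}$ and $\Omega z_j/\norm{z_j}$. Let $F_L$ be the leading $L\times L$ block of $F$. Finally, put
\[
\xi=\Omega z_{L+1},\qquad y=\zeta J^\top\Omega^\top\xi\in\mathbb Z^M,\qquad
\tilde y=\frac1LZF_L^{-1}Z^\top y.
\]
The integer $y_i$ is the signed number of collisions of the columns $e_i,e_i'$ of $\Omega$ with the columns $e_0,e_0'$. Gram--Schmidt will compute a multiple of $\tilde y$, and rounding will recover $y$ from it.

\begin{lemma}[Collisions and their decoding]\label{lem:code}
Under the hypotheses of Theorem~\ref{thm:fail}, there is a fixed $Z$ for which the following hold together with probability at least $0.9$.
\begin{enumerate}[(a)]
\item $\norm{F_0-I}\le0.01$ and $\norm{F-I}\le0.01$.
\item $y\in\{0,\pm1\}^M$ and $\norm{\tilde y-y}_\infty\le0.1$.
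\item The vectors $v'=Jy/(2D\zeta)$ and $v=z_{L+1}-v'$ satisfy $\norm{\Omega v}<\norm v/K$ and $\norm{\Omega v'}>K\norm{v'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take independent uniform signs for $Z$. We show that the failure probability over $Z$ and $\Omega$ is at most $0.03+o(1)$ as $s\to\infty$, and then fix $Z$ by averaging. Note that $k_0=\OO(s^{1/5})$ and $n=\OO(s^{1/5}\ln s)$.

We have $\E\norm{F_0-I}_F^2\le n^2/M$. Lemma~\ref{lem:second} then gives $\E\norm{F-I}_F^2\le3n^2/s$. Both norms are thus at most $\epsilon_0=18n/\sqrt s=o(1)$, except with probability $0.01$. This proves (a).

The vectors $\Omega e_0$ and $\Omega e_0'$ have disjoint supports, except with probability $\zeta^2/s=o(1)$. Condition on such a pair, so that $\norm\xi^2=2$. The vectors $\psi_i=\Omega(e_i+e_i')$, $1\le i\le M$, are independent, with $\norm{\psi_i}\le2$ and $\E\psi_i\psi_i^\top=2I/s$. Also $y_i=\zeta\ip{\psi_i}{\xi}$. Hence $\E\norm y^2=4\zeta^2D$, and
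\begin{equation}\label{eq:ynorm}
\norm y_1\le\norm y^2\le k_0
\end{equation}
except with probability $0.01$. Each of the $2\zeta$ nonzeros in the columns $e_i,e_i'$ meets the support of $\xi$ independently with probability $2\zeta/s$. So the probability that some $\abs{y_i}\ge2$ is at most $M(4\zeta^2/s)^2=o(1)$.

The vector $y$ is independent of $Z$, and
\[
\Big(\frac1LZZ^\top y-y\Big)_i=\frac1L\sum_{j=1}^L\sum_{k\ne i}Z_{ij}Z_{kj}y_k.
\]
The products $Z_{ij}Z_{kj}$ in this sum are independent signs. Given \eqref{eq:ynorm}, Hoeffding's inequality bounds all $M$ sums by $1/20$, except with probability $2Me^{-L/(800k_0)}\le2/M$. The rows of $Z$ have norm $\sqrt L$, so
\[
\Big\|\tilde y-\frac1LZZ^\top y\Big\|_\infty\le\norm{F_L^{-1}-I}\norm y_1\le2\epsilon_0k_0=o(1).
\]
This proves (b).

Finally, $\Omega v'=(2D)^{-1}\sum_i\psi_i\ip{\psi_i}{\xi}$ has mean $\xi$. Therefore
\[
\E\norm{\Omega v}^2\le\frac{M}{4D^2}\,\E\big[\norm{\psi_1}^2\ip{\psi_1}{\xi}^2\big]\le\frac4D,
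\]
and $\norm{\Omega v}^2\le400/D$ except with probability $0.01$. We have $\norm v^2\ge2$, and \eqref{eq:ynorm} gives $\norm{v'}^2\le200/D$. Also $\norm{\Omega v'}\ge\sqrt2-20/\sqrt D>1$. Since $D\ge225K^2$, (c) follows.
\end{proof}

The vector $v$ is a version of the test vector in \cite{HRT}. There it lies in a fixed subspace of dimension proportional to $s$. Here it will appear in a subspace of dimension $\OO(\ln s)$ when $K$, $\zeta$ and $t$ are fixed.

\subsection{Proof of Theorem~\ref{thm:fail}}
Fix $Z$ from Lemma~\ref{lem:code} and a sketch satisfying (a)--(c). We now let $\uu\to0$, and constants in $\OO(\cdot)$ may depend on everything except $\uu$. There are finitely many sketches, so one threshold for $\uu$ works for all of them.

\subsubsection{The matrix}
Let $\Gamma=2^{\lfloor p/t\rfloor}$, so that $2^{-t}<\uu\Gamma^t\le1$. Let $\lambda$ be the power of two with
\begin{equation}\label{eq:lambda}
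\frac23\le\frac{\lambda L}{2\sqrt2\,\zeta M\uu}<\frac43.
\end{equation}
The ratio $\lambda/\uu$ does not depend on $\uu$. Put $\tilde z_j=z_j+\Gamma^{-1}f_j$ for $j\le L$, and $\tilde z_j=z_j$ otherwise. Take $x_1=\tilde z_1$, and define $A$ by
\begin{align*}
Af_j&=\Gamma\tilde z_{j+1}\quad(j\le L), & Ac_k&=c_{k+1}\quad(k\le t),\qquad Ac_{t+1}=0,\\
Ae_0&=c_1+\textstyle\sum_ig_{1,i}, & Ae_0'&=-\textstyle\sum_ig_{1,i},\\
Ae_i&=\lambda g_{1,i}, & Ae_i'&=-\lambda g_{1,i},\\
Ag_{k,i}&=\Gamma g_{k+1,i}\quad(k<t), & Ag_{t,i}&=\Gamma^2(e_i+e_i'),
\end{align*}
where $1\le i\le M$. All nonzero entries are signed powers of two, so multiplication by them is exact. Also $\norm A=\OO(\Gamma^2)\le\uu^{-3/t}$ for small $\uu$. We have $A\tilde z_j=\tilde z_{j+1}$ for $j<n$, and $\tilde z_j\to z_j$. Lemma~\ref{lem:code}(a) therefore proves (i).

\subsubsection{The computed basis}
For $0\le i\le M$, the coordinates $e_i$ and $e_i'$ agree in $x_1$, and the corresponding rows of $A$ are equal. By Assumption~\ref{ass:rn}, these coordinates agree exactly in all $\hat x_j$ and $\hat q_j$. For such a vector $q$, put $\eta=e_0^\top q$ and $\sigma_i=\lambda e_i^\top q$. Coordinate $g_{1,i}$ of $\fl(Aq)$ is
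\begin{equation}\label{eq:gate}
\fl\big(\fl(\fl(\eta+\sigma_i)-\eta)-\sigma_i\big).
\end{equation}
This is the classical formula for the error of an addition \cite{Dekker}. It is exactly zero if $\eta=0$.

For $j\le L$, induction shows that $\hat q_j$ vanishes in the coordinates $f_k$ with $k>j$, in $e_0$, and in every register. After that, each product with $A$ reaches at most one new register. Hence
\begin{equation}\label{eq:front}
\text{register $k$ of $\hat x_j$ and $\hat q_j$ is zero whenever }k>j-L-1.
\end{equation}

Call a vector \emph{negligible} if it is $\OO(\uu/\Gamma)$ in the coordinates $f_j$, $\OO(\uu\Gamma^{k-1})$ in register $k$, and $\OO(\uu)$ elsewhere. Such vectors tend to zero. We claim that, for $j<n$, each of $\hat x_j$ and $\hat q_j$ is a negligible vector plus a combination of $\tilde z_1,\dots,\tilde z_j$ with convergent coefficients, the last of which has a positive limit. We also claim that $\hat q_j$ tends to the $j$-th Gram--Schmidt vector of $z_1,z_2,\dots$ for the inner product $\ip{\Omega\,\cdot}{\Omega\,\cdot}$.

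The claim holds for $x_1$. Suppose it holds for $\hat x_j$ and the earlier basis vectors. Then $\hat H_{j-1}$ tends to a matrix with orthonormal columns, and $\hat a_j$ converges. By Lemma~\ref{lem:local}, $\hat r_j$ and $\hat\rho_j$ converge to their exact values for the limiting data. The limit of $\hat\rho_j$ is positive because the $\Omega z_k$ are linearly independent. In each coordinate, steps 5 and 7 make an error of $\OO(\uu)$ times the largest entry in that coordinate of $\hat x_j$ and $\hat Q_{j-1}$. This error is negligible, so the claim holds for $\hat q_j$.

If $j\le n-2$, register $t$ of $\hat q_j$ is zero by \eqref{eq:front}. By its definition, $A$ maps a negligible vector with zero register $t$ to a negligible vector. The rounding error of the product is bounded entrywise by $\OO(\uu)\abs A\abs{\hat q_j}$, which is negligible too. As $A\tilde z_k=\tilde z_{k+1}$, the claim holds for $\hat x_{j+1}$. This completes the induction.

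Let $\nu_j$ be the distance from $\Omega z_j$ to the span of the preceding $\Omega z_k$. By Lemma~\ref{lem:code}(a), $\nu_j^2/\norm{z_j}^2\in[0.99,1.01]$. Here $\norm{z_j}=\sqrt2$ for $j\le L+1$, and $\norm{z_j}=1$ afterwards. We have $\hat\rho_1\to\nu_1$ and $\hat\rho_j\to\nu_j/\nu_{j-1}>0.69$ for $1<j<n$. The shift $z_k\mapsto z_{k+1}$ does not increase these norms, so Lemma~\ref{lem:code}(a) also gives $\lim\norm{\hat a_j}<2$. The stopping test is therefore not met for $j<n$, and (ii) holds.

\subsubsection{Rounding recovers the collisions}
We have $\ip{\Omega z_j}{\xi}=(Z^\top y)_j/(\zeta\sqrt M)$ for $j\le L$, and the Gram matrix of $\Omega z_1,\dots,\Omega z_L$ is $2F_L$. Consequently,
\[
\hat q_{L+1}\to\frac1{\nu_{L+1}}\Big(z_{L+1}-\frac{L}{2\zeta M}J\tilde y\Big).
\]
For $q=\hat q_{L+1}$, the quantities in \eqref{eq:gate} thus satisfy
\[
\eta\to\nu_{L+1}^{-1}\in(0.70,0.72),\qquad
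\sigma_i=-\uu(\kappa\tilde y_i+o(1)),\qquad
\kappa=\frac{\lambda L}{2\zeta M\nu_{L+1}\uu}\in[0.66,1.35],
\]
where the last range follows from \eqref{eq:lambda}. By Lemma~\ref{lem:code}(b), $\abs{\kappa\tilde y_i}\le0.135$ if $y_i=0$, and $\kappa\tilde y_i/y_i\in[0.594,1.485]$ otherwise. So $y_i$ is the unique integer nearest to $\kappa\tilde y_i$. Floating-point numbers in $[1/2,1)$ have spacing $\uu$. For small $\uu$, we conclude that
\[
\fl(\eta+\sigma_i)=\eta-\uu y_i\qquad\text{exactly}.
\]
Register $1$ of $\hat x_{L+2}$ therefore contains $-\uu(y-\kappa\tilde y+o(1))$.

By \eqref{eq:front}, step 5 does not change the newest nonzero register. Step 7 divides it by $\hat\rho_j$, and the next product moves it one register forward with the factor $\Gamma$. The last product moves it from register $t$ to the coordinates $e_i,e_i'$ with the factor $\Gamma^2$. All other contributions to $\hat x_n$ are $\OO(1)$. Thus
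\[
\hat x_n=-\chi\big(J(y-\kappa\tilde y)+o(1)\big),\qquad
\chi=\frac{\uu\Gamma^{t+1}}{\hat\rho_{L+2}\cdots\hat\rho_{n-1}}\to\infty.
\]
Now $J\tilde y\in\spn(z_1,\dots,z_L)$, and the $\hat q_j$ tend to a basis of $\spn(z_1,\dots,z_{n-1})$. Hence $Jy$ and $z_{L+1}$ are limits of vectors of $\hat{\mathcal K}_n$, and so are $v$ and $v'$. The strict inequalities of Lemma~\ref{lem:code}(c) give (iii) for small $\uu$. \qed

\subsection{Proof of Theorem~\ref{thm:dense}}
We first prove (a). Fix the input and the auxiliary variables. Let $\omega_i^\top$ be the rows of $\sqrt s\,G$, and let $\mu$ be their common law. We have $\E\omega\omega^\top=I$ and $\E e^{\ip{\omega}{z}}\le e^{\norm z^2/2}$. Let $V$ have $k$ orthonormal columns. Taking $z=Vg/\sqrt2$ and averaging over a standard Gaussian $g$ gives
\begin{equation}\label{eq:mgf}
\E\exp(\norm{V^\top\omega}^2/4)\le2^{k/2}.
\end{equation}
Put
\[
B=Nb,\qquad\ell=B\ln2+\ln\frac{4s}\delta,\qquad\beta=24(\ell+d),\qquad
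\alpha=\frac\epsilon6,\qquad x=\ln\frac{8m}\delta.
\]
Then \eqref{eq:rows} implies $\beta x/\alpha\le\alpha s$.

\subsubsection{What the computation knows about each row}
By Assumption~\ref{ass:row}, the computation is a sequence of adaptively chosen yes/no questions. Each concerns a single row, and at most $B$ concern any one row. After any sequence of answers, the consistent matrices form a product set $R_1\times\dots\times R_s$. Given the answers, the rows are therefore independent, with laws $\mu(\cdot\mid R_i)$. We call $R_i$ the cell of row $i$.

If the other rows are fixed, the final cell of row $i$ takes at most $2^B$ values, and it always contains $\omega_i$. So its measure is below $e^{-\ell}$ with probability at most $2^Be^{-\ell}=\delta/(4s)$.

We modify the computation to exclude small cells. If a question would split a cell into two parts, one of measure below $e^{-\ell}$, we do not ask it. We continue as though the answer for the larger part had been given, and we leave the cell unchanged. On answer sequences that cannot occur originally, the computation may stop with $\V=\{0\}$.

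Run both computations on the same $G$. While they agree, each original cell is contained in the modified one. At their first disagreement, the row lies in the smaller part, so its original cell has measure below $e^{-\ell}$. They therefore disagree with probability at most $\delta/4$. From now on we use the modified computation, for which $\mu(R_i)\ge e^{-\ell}$ always.

\subsubsection{The conditional second moments}
Let $M_i=\E[\omega_i\omega_i^\top\mid\text{the answers so far}]$. These are martingales starting at $I$, and a question about row $i$ changes only $M_i$. For a unit vector $z$, Jensen's inequality and \eqref{eq:mgf} give $\exp(z^\top M_iz/4)\le\sqrt2\,e^\ell$. Hence $M_i\preceq\beta I$. By Lemma~\ref{lem:mart}, except with probability $\delta/4$, the final values satisfy
\begin{equation}\label{eq:post}
(1-3\alpha)sI\preceq\sum_iM_i\preceq(1+3\alpha)sI.
\end{equation}
This holds on all of $\R^m$, so it holds on whichever subspace the computation returns.

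\subsubsection{The embedding}
Condition on final answers satisfying \eqref{eq:post}. An orthonormal basis $V$ of $\V$ is now fixed, and the vectors $\phi_i=V^\top\omega_i$ are independent. By \eqref{eq:mgf}, $\E\exp(\norm{\phi_i}^2/4)\le e^\ell2^{d/2}$. Using Markov's inequality and $z\le3e^{z/8}$, we obtain
\begin{align*}
\Pr(\norm{\phi_i}^2>\beta)&\le e^{\ell-\beta/4}2^{d/2}\le\delta/(4s),\\
\E\big[\norm{\phi_i}^2\,1_{\{\norm{\phi_i}^2>\beta\}}\big]&\le3e^{\ell-\beta/8}2^{d/2}\le1/s\le\alpha.
\end{align*}
So the truncated matrices $\phi_i\phi_i^\top1_{\{\norm{\phi_i}^2\le\beta\}}$ have an expected sum between $(1-4\alpha)sI$ and $(1+3\alpha)sI$. Reveal them one at a time and apply Lemma~\ref{lem:mart} again. Except with probability $\delta/4$, the eigenvalues of their sum lie in
\[
\Big[\frac{1-5\alpha}{1+\alpha}s,\ \frac{1+4\alpha}{1-\alpha}s\Big]\subset[(1-\epsilon)s,(1+\epsilon)s].
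\]
Except with probability $\delta/4$, no term is truncated, and the sum equals $sV^\top G^\top GV$. Adding the four failure probabilities proves (a).

For (b), condition first on $\Phi$. The argument above used only the limit of $B$ questions per row of $G$. It therefore shows that $G$ is an $\epsilon$-embedding for $\Phi\V$, except with probability $\delta$. Next, $\V$ is determined by at most $sNb$ bits, so it belongs to a fixed list of at most $2^{sNb}$ subspaces. By Lemma~\ref{lem:fast}, $\Phi$ is an $\epsilon$-embedding for all of them, except with probability $\delta$. The product is then a $3\epsilon$-embedding for $\V$. Since $d+\ln(1/\delta)\le s$, we have $s_1=\OO(\epsilon^{-2}sNb\ln^4m)$, which gives the cost. \qed

\subsection{Proof of Theorem~\ref{thm:multi}}
\subsubsection{Removing the arithmetic errors}
Compare the computation with one that coarsens the exact products $\Omega v$, using the same $\Omega$ and the same uniform variables. Two numbers $y,y'$ are coarsened differently with probability at most $\abs{y-y'}/\Delta$. Suppose \eqref{eq:skerr} holds with $\theta_0$. While the computations agree, the next product separates them with probability at most
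\[
\sqrt s\,\theta_0\norm v/\Delta\le4s\theta_0/\theta_1\le\delta/N.
\]
At a cost of $2\delta$ in probability, we may therefore assume that the computation has access to exact products.

Fix its input and auxiliary variables. By linearity, it can be simulated with orthonormal query vectors. Add further queries so that their span contains $\V$ and has dimension $k$. We obtain an orthonormal $V=[v_1,\dots,v_k]$ and answers $Y=\Omega V=[y_1,\dots,y_k]$. Each $v_j$ is a fixed function of $y_1,\dots,y_{j-1}$. It suffices to bound the singular values of $Y$.

\subsubsection{Comparison with a Gaussian matrix}
Fix $\Phi$, and let $\mathsf P$ be the law of $Y$. Let $\mathsf Q$ be the law with independent $\mathcal N(0,1/s)$ entries, under which we define $V$ by the same functions of $Y$. Let $\Sigma_j$ be the Gram matrix of $\Phi v_1,\dots,\Phi v_j$. It is determined by $y_1,\dots,y_{j-1}$. Call step $j$ bad if $\norm{\Sigma_j-I}>1/2$.

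At a step that is not bad, write the last column of $\Sigma_j$ as $(g^\top,1+\gamma)^\top$. Given the past, $G$ restricted to the orthogonal complement of $\Phi v_1,\dots,\Phi v_{j-1}$ is still Gaussian, by rotational invariance. So the conditional law of $y_j$ under $\mathsf P$ is $\mathcal N(a,\sigma^2I/s)$, where
\[
a=[y_1,\dots,y_{j-1}]\Sigma_{j-1}^{-1}g,\qquad
\sigma^2=1+\gamma-g^\top\Sigma_{j-1}^{-1}g.
\]
Here $\sigma^2\ge1/2$, $\norm a\le2\norm Y\norm g$ and $\abs{\sigma^2-1}\le\abs\gamma+\norm g$. The relative entropy of $\mathcal N(0,I/s)$ with respect to this law is
\begin{align*}
\frac s2\big(\sigma^{-2}-1+\ln\sigma^2\big)+\frac{s\norm a^2}{2\sigma^2}
&\le s(\sigma^2-1)^2+s\norm a^2\\
&\le2s(1+\norm Y^2)(\gamma^2+2\norm g^2).
\end{align*}
Let $\mathsf P'$ use the conditional laws of $\mathsf P$ before the first bad step and those of $\mathsf Q$ from then on. The chain rule gives
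\[
\mathrm{KL}(\mathsf Q\,\|\,\mathsf P')\le2s\,\E_{\mathsf Q}\big[(1+\norm Y^2)\norm{\Sigma_k-I}_F^2\big].
\]
In total variation distance,
\[
d_{\rm TV}(\mathsf P,\mathsf P')\le\mathsf P'(\text{some step is bad})
\le\mathsf Q(\text{some step is bad})+d_{\rm TV}(\mathsf P',\mathsf Q).
\]

Now average over $\Phi$, and put $\eta=s(k^2+k)/s_1\le\delta^2/36$. Under $\mathsf Q$, both $Y$ and $V$ are independent of $\Phi$, so Lemma~\ref{lem:second} applies. With Lemma~\ref{lem:gauss}, it bounds the mean relative entropy by $12\eta$ and the probability of a bad step by $4\eta$. Pinsker's inequality gives
\[
\E_\Phi\,d_{\rm TV}(\mathsf P,\mathsf Q)\le2\sqrt{6\eta}+4\eta\le\delta.
\]
Under $\mathsf Q$, the singular values of $Y$ lie in $[1-\epsilon/3,1+\epsilon/3]$ except with probability $\delta$, by Lemma~\ref{lem:gauss}. Their squares then lie in $[1-\epsilon,1+\epsilon]$. The total failure probability is at most $4\delta$. \qed

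\subsection{Proof of Theorem~\ref{thm:arnoldi}}
Let $\V$ be the span of all the $\hat x_j$, $\hat w_j$ and $\hat q_j$. With this result, Algorithm~\ref{alg:arnoldi} is a $(2n,3n)$-computation. Outside an event of probability $4\delta$, $\Omega$ is therefore a $\frac12$-embedding for $\V$. The errors of steps 5 and 7 in $\hat w_j$ and $\hat q_j$ also lie in $\V$, so $\Omega$ enlarges them by at most $\sqrt{3/2}$. The rest of the proof is deterministic, with absolute constants in $\OO(\cdot)$.

By \eqref{eq:skerr} and the embedding,
\begin{equation}\label{eq:basic}
\norm{\hat x_j}\le2\norm{\hat a_j},\qquad
\norm{\hat w_j}\le2\hat\rho_j,\qquad
\norm{\hat h_j-\Omega\hat q_j}=\OO(\theta).
\end{equation}
We show by induction that $\norm{\hat H_j^\top\hat H_j-I}_F\le1/20$. With \eqref{eq:basic}, this puts the singular values of $\Omega\hat Q_j$ in $[0.97,1.03]$. Those of $\hat Q_j$ then lie in $[0.79,1.46]$, so $\kappa_2(\hat Q_j)\le2$.

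Assume the bound up to $j-1$. The normal equations of the perturbed least squares problem in Lemma~\ref{lem:local} give
\[
\norm{\hat r_j}\le2\norm{\hat a_j},\qquad
\norm{\hat H_{j-1}^\top(\hat a_j-\hat H_{j-1}\hat r_j)}=\OO(\theta)\norm{\hat a_j}.
\]
Lemma~\ref{lem:local}, \eqref{eq:skerr} and \eqref{eq:basic} give
\[
\norm{\hat a_j'-(\hat a_j-\hat H_{j-1}\hat r_j)}=\OO(\sqrt n\,\theta)\norm{\hat a_j}.
\]
If the algorithm does not stop, it follows that $\norm{\hat H_{j-1}^\top\hat h_j}=\OO(\sqrt n\,\theta/\tau)$. The same estimate holds for the earlier columns, and every column has norm $1+\OO(\theta)$. Hence $\norm{\hat H_j^\top\hat H_j-I}_F=\OO(n\theta/\tau)$. This is at most $1/20$ when $C$ is large, which completes the induction.

For $2\le j\le k$, Lemma~\ref{lem:local} now yields
\[
\norm{A\hat q_{j-1}-\hat Q_{j-1}\hat r_j-\hat\rho_j\hat q_j}=\OO(\theta)\norm A.
\]
If the algorithm stops at step $k+1$, then \eqref{eq:basic} also gives
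\[
\norm{A\hat q_k-\hat Q_k\hat r_{k+1}}=\OO(\tau)\norm A.
\]
Collect these residual vectors as the columns of $E\in\R^{m\times k}$, with a zero last column if the algorithm does not stop. Then $\norm E=\OO(\tau)\norm A$, and $\Delta A=-E\hat Q_k^{+}$ has the stated properties. \qed

\section{Discussions}\label{sec:disc}
We first examine the sizes of the sketches. The word length in \eqref{eq:rows} cannot be removed for Rademacher entries.

\begin{proposition}\label{prop:rad}
Let $\Omega$ be a Rademacher sketch, with $s$ a power of four and $s<Np\le m$. There is an $(N,1)$-computation that always returns a line in the kernel of $\Omega$.
\end{proposition}
\begin{proof}
Use a vector whose nonzero entries are $1,2,\dots,2^{p-1}$. Every partial sum in the product is $s^{-1/2}$ times an integer of magnitude below $2^p$, so the product is exact. It determines all the signs in $p$ columns. Thus $N$ products reveal $Np>s$ columns, and these are linearly dependent.
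\end{proof}

In standard formats, $b=\OO(p)$. For fixed $\epsilon,\delta$ and $d=\OO(N)$, the bound \eqref{eq:rows} is therefore optimal up to logarithmic factors. The intermediate dimension in Theorem~\ref{thm:multi} is likewise optimal up to a factor $\ln N$ for general computations.

\begin{proposition}\label{prop:multi}
Let $\Omega=G\Phi$ be the CountSketch--Gaussian product. Suppose that $N$ is large, $m\ge N^2$, $N\le s\le N^2$ and $N^2\le s_1\le cN^2s/\ln N$. Suppose that each product, including any coarsening, has error at most $\norm v/s$. There is an $(N,N)$-computation for which $\Omega$ is singular on $\V$ with probability at least $1/5$.
\end{proposition}
\begin{proof}
Let $v_1,\dots,v_N$ be the indicator vectors of disjoint groups of $h=\lfloor c_1\sqrt{s/\ln N}\rfloor$ coordinates, for a small constant $c_1$. Collisions under $\Phi$ between coordinates of different groups are pairwise independent events. Their expected number is $\binom N2h^2/s_1$, which exceeds $100$ if $c$ is small. By Chebyshev's inequality, some two groups collide with probability at least $0.99$. Given the positions of the nonzeros, the integer $\ip{\Phi v_i}{\Phi v_j}$ for these groups is a nonzero bilinear form in independent signs. It is therefore nonzero with probability at least $1/4$.

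By Lemma~\ref{lem:second}, all $\norm{\Phi v_i}^2\le2h$, except with probability $2/N$. Apply Lemma~\ref{lem:gauss} on the span of each pair $\Phi v_i,\Phi v_j$. With probability $1-o(1)$, every $\ip{\Omega v_i}{\Omega v_j}$ is within $Ch\sqrt{\ln N/s}\le1/4$ of $\ip{\Phi v_i}{\Phi v_j}$. The errors in the products add $\OO(h/s)=o(1)$. The computation can thus recover all these integers. It selects a nonzero one and returns the span of the $2h\le N$ coordinate vectors in the two groups. Two of the corresponding columns of $\Omega$ agree up to sign.
\end{proof}

Table~\ref{tab:compare} compares the three positive results. The two multi-sketches are cheaper than a dense sketch only when $m$ is large relative to $N$.

\begin{table}[ht]
\caption{Sufficient sizes for $(N,\OO(N))$-computations with fixed $\epsilon$ and $\delta$. Here $\tilde\OO$ hides powers of $\ln m$.}
\label{tab:compare}
\centering
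\begin{tabular}{||l c c||}
\hline
Sketch & Rows & Operations per product\\
\hline
Gaussian or Rademacher & $\tilde\OO(Nb)$ & $\tilde\OO(mNb)$\\
Walsh--Hadamard, then dense & $\tilde\OO(Nb)$ & $\tilde\OO(m+N^3b^3)$\\
CountSketch, then Gaussian, coarsened & $\OO(N)$ & $\OO(m+N^4)$\\
\hline
\end{tabular}
\end{table}

Definition~\ref{def:comp} does not restrict the operations between the products. It covers pivoting, reorthogonalization and block methods that use randomized CholeskyQR within each block. In particular, RCLUPPr uses $n$ products with its sketch. For the sketches above, $\Omega$ therefore embeds the range of its computed $\hat W$ with high probability, whatever the values of $\kappa_2(\hat L)$ and $\kappa_2(\hat U)$. Here we take $\V=\{0\}$ if no finite $\hat W$ is produced. This makes $\kappa_2(\hat W)$ comparable to $\kappa_2(\Omega\hat W)$. It does not show that either is small, and it does not predict the success rates measured in \cite{Guan}.

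For GMRES, Theorem~\ref{thm:arnoldi} has the usual consequence. Let $y$ be the exact minimizer of the small residual $\norm{\hat Ty-\hat\rho_1e_1}$. Since $\kappa_2(\hat Q_k)\le2$, the vector $\hat Q_{k-1}y$ has at most twice the residual of exact GMRES after $k-1$ steps on $(A+\Delta A)x=\hat\rho_1\hat q_1$.

Theorem~\ref{thm:fail} is a worst-case and asymptotic statement. Its matrix is highly non-normal and its constants are large. It rules out transferring the embedding theorems for sparse sketches to computed Krylov spaces in general, but it does not suggest that such failures are common in practice.

\section{Conclusions}\label{sec:conc}
Rounding errors can carry enough information about a sparse sketch to destroy its embedding property, even when the input is fixed in advance. A dense sketch withstands every such dependence once its number of rows exceeds, by logarithmic factors, the dimension of the subspace and the number of bits read from each row. Multi-sketching gives the same protection at a cost nearly linear in $m$ when $m$ is large relative to $N$. These results give randomized Arnoldi a stability guarantee with no assumption on the conditioning of the Krylov matrix. We do not know whether $\OO(N)$ Gaussian rows suffice under rounding to nearest without coarsening, or whether a safe sketch with nearly linear row count can be applied in $\tilde\OO(m+N^2)$ operations.

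\begin{thebibliography}{99}
\bibitem{Balabanov} O. Balabanov. Randomized Cholesky QR factorizations. arXiv:2210.09953, 2022.
\bibitem{Higgins} A. J. Higgins, D. B. Szyld, E. G. Boman, I. Yamazaki. Analysis of randomized Householder-Cholesky QR factorization with multisketching. arXiv:2309.05868, 2023.
\bibitem{BG} O. Balabanov, L. Grigori. Randomized Gram--Schmidt process with application to GMRES. \emph{SIAM J. Sci. Comput.} 44, A1450--A1474, 2022.
\bibitem{GT} L. Grigori, E. Timsit. Randomized Householder QR. arXiv:2405.10923, 2024.
\bibitem{EKN} E. N. W. Epperly, D. Kressner, Y. Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157, 2026.
\bibitem{Heidary} D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978, 2026.
\bibitem{HRT} H. Huang, M. Rudelson, K. Tikhomirov. Well-invertible column subsets of sparse matrices are rare. arXiv:2607.05384, 2026.
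\bibitem{Beretta} L. Beretta, S. Bombari, M. Glasgow, R. A. Meyer, K. Shin, D. P. Woodruff. Optimal injectivity of the SparseStack. arXiv:2611.12867, 2026.
\bibitem{JFA} A. Jeendgar, C. Flint, H. Anzt. On the robustness of sparse randomized sketching to FP16 rounding on GPUs. arXiv:2606.20195, 2026.
\bibitem{Guan} H. Guan, Z. Zou, Y. Wei, Y. Chen, P. You, Y. Fan. Analysis of RCLUPPr: stability, robustness and acceleration. arXiv:2607.15561, 2026.
\bibitem{FGQ} Y. Fan, H. Guan, Z. Qiao. A new randomized CholeskyQR based on LU decomposition with partial pivoting. arXiv:2412.06551, 2024.
\bibitem{HW} M. Hardt, D. P. Woodruff. How robust are linear sketches to adaptive inputs? \emph{STOC}, 2013.
\bibitem{Cohen} E. Cohen, X. Lyu, J. Nelson, T. Sarl\'os, M. Shechner, U. Stemmer. On the robustness of CountSketch to adaptive inputs. \emph{ICML}, 2022.
\bibitem{SER} M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
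\bibitem{KN} E. Kushilevitz, N. Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434, 2012.
\bibitem{DKS} Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. \emph{COLT}, 2019.
\bibitem{Dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.
\bibitem{KPW} M. Kapralov, V. K. Potluru, D. P. Woodruff. How to fake multiply by a Gaussian matrix. \emph{ICML}, 2016.
\bibitem{Higham} N. J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed. SIAM, 2002.
\bibitem{NN} J. Nelson, H. L. Nguyen. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. \emph{FOCS}, 2013.
\bibitem{DS} K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 317--366, 2001.
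\bibitem{RV} M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 1025--1045, 2008.
\bibitem{KW} F. Krahmer, R. Ward. New and improved Johnson--Lindenstrauss embeddings via the restricted isometry property. \emph{SIAM J. Math. Anal.} 43, 1269--1281, 2011.
\bibitem{Lieb} E. H. Lieb. Convex trace functions and the Wigner--Yanase--Dyson conjecture. \emph{Adv. Math.} 11, 267--288, 1973.
\bibitem{Dekker} T. J. Dekker. A floating-point technique for extending the available precision. \emph{Numer. Math.} 18, 224--242, 1971.
\end{thebibliography}

\end{document}
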